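\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Convergence of neural network traveling waves]{A short convergence proof for neural network traveling waves via the Rankine--Hugoniot condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Cho, Hwang and Son that a small loss forces a neural network to recover the speed of a Keller--Segel traveling wave. The learned speed and the true speed are values of one rational function at two points whose distance is controlled by the loss. The argument works on every interval $[-a,a]$ and for every architecture, and it gives a loss threshold of the optimal order $1/a$. We also derive their error bound for the profile directly. As a supplement, we show that for small chemical diffusion the profiles converge uniformly when $(1+a)$ times the loss tends to zero.
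\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Motivation}
In this paper, we revisit the analysis of a method of Cho, Hwang and Son \cite{CHS}. The method represents a traveling wave by two neural networks and its speed by a free parameter $s^{nn}$, and trains all three on an interval $[-a,a]$. The main theorem \cite[Theorem 3.8]{CHS} concerns the Keller--Segel model. It states that, for any tolerance and all sufficiently large $a$, a loss below some threshold $\eta(a)$ puts $s^{nn}$ within that tolerance of the true speed. A companion result \cite[Theorem 3.11]{CHS} bounds the error of the profile.

The proof of the main theorem in \cite{CHS} subtracts the equations of the exact wave from those of the networks and integrates. This brings in the values and derivatives of the exact wave at $\pm a$, which do not occur in the loss. They are handled through tail errors, bounds on the functions involved, and a limit $a\to\infty$.

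We keep the integration and drop the comparison with the exact wave. One integrated equation already expresses $s^{nn}$ through seven numbers, and the loss controls all seven. The theorem then reduces to the fact that a rational function is locally Lipschitz away from its poles.

\subsection{Related Works}
The closest work is \cite{CHS}, and we know of no other proof of its theorems. The Rankine--Hugoniot condition is classical (see \cite{Daf}), as is the principle that approximations in conservation form inherit the correct shock speed \cite{LW}. For a stationary Burgers profile, de Oliveira \cite{dO} also relates the integral of the residual to the Rankine--Hugoniot speed.

Otmani, Azzouz, Groun and Ferrer \cite{OAGF} showed that the squared $L^2$ residual of a smeared viscous shock decays like the reciprocal of its width. Our example for the optimality of the threshold uses the same scaling.

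Truncation with a phase condition was analyzed by Beyn \cite{Beyn} for connecting orbits, and by Freist\"uhler and Rohde \cite{FR} for viscous profiles. Our supplementary result on profiles uses the order structure of planar competitive systems, an idea familiar from the work of Hirsch \cite{Hirsch}. The property we need is proved directly.

\subsection{Outline of the paper}
Section \ref{sec2} recalls the networks and the loss. Section \ref{sec3} proves the main theorem (Theorem \ref{speed}) and the companion bound (Theorem \ref{profile}), using only calculus. Section \ref{sec4}, which neither proof needs, goes beyond the theorems of \cite{CHS}. It shows that our threshold is attainable and of optimal order, and that the profiles converge. Section \ref{sec5} lists some remaining questions.

\section{Methodology}\label{sec2}
We consider a wave $(U,V)(z)$, $z=x-st$, with limits $(u_\pm,v_\pm)$ at $\pm\infty$, where $0\le u_+<u_-$ and $v_-<v_+\le0$. A prime denotes $d/dz$, and
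\[
d=u_--u_+,\qquad \ell=v_+-v_-,\qquad k=d/\ell,\qquad m=(u_-+u_+)/2 .
\]

\subsection{Neural Network Model}
Let $S(x)=e^x/(1+e^x)$ and let $\sigma\in C^2(\mathbb R)$ be non-polynomial. The networks of \cite{CHS} are
\begin{equation}\label{net}
U^{nn}=u_+-d+3d\,S(N_1),\qquad V^{nn}=v_--\ell+3\ell\,S(N_2),
\end{equation}
where $N_1,N_2$ are finite sums $\sum_i \alpha_i\sigma(w_iz+b_i)$ in the variable $z=x-s^{nn}t$. Their values lie in the box
\[
\mathcal B=[u_+-d,\,u_-+d]\times[v_--\ell,\,v_++\ell].
\]

\subsection{Loss functions}
Let $A$ and $B$ be the residuals obtained by inserting $(U^{nn},V^{nn},s^{nn})$ into the two traveling wave equations. The quantity $Loss_{Total}$ is the sum of
\begin{align*}
Loss_{GE}&=\int_{-a}^a(A^2+B^2)\,dz,\\
Loss_{Limit}&=\sum_\pm\big[(U^{nn}(\pm a)-u_\pm)^2+(V^{nn}(\pm a)-v_\pm)^2\big],\\
Loss_{BC}&=\sum_\pm\big[U^{nn}_z(\pm a)^2+V^{nn}_z(\pm a)^2\big],\\
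Loss_{Trans}&=(U^{nn}(0)-m)^2 .
\end{align*}
As in the theorems of \cite{CHS}, the integral is exact. The display defining $Loss_{BC}$ there lists the $U^{nn}_z$ terms twice. We use the form in the proof of \cite[Theorem 3.6]{CHS}, but Theorems \ref{speed} and \ref{profile} hold under either reading. Throughout,
\[
\delta=\sqrt{(1+2a)\,Loss_{Total}} .
\]

\section{Applications to the Keller--Segel Model}\label{sec3}
Let $D,\chi,\varepsilon>0$. After the Hopf--Cole transformation, the traveling wave equations of the Keller--Segel model with logarithmic sensitivity are
\begin{equation}\label{KS}
(sU+\chi UV+DU')'=0,\qquad (sV-\varepsilon V^2+U+\varepsilon V')'=0 .
\end{equation}
For compatible end states and sufficiently small $\varepsilon$, there is a wave with $U'<0<V'$, unique up to translation \cite[Proposition 2.1]{LiWang}. This is the setting of \cite{CHS}, and we fix such a wave.

The two expressions in parentheses in \eqref{KS} are constants $c_1,c_2$. Hence $U'$ and $V'$ have limits at $\pm\infty$, which vanish because $U$ and $V$ are bounded. This gives the Rankine--Hugoniot conditions
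\begin{equation}\label{RH}
su_\pm+\chi u_\pm v_\pm=c_1,\qquad sv_\pm-\varepsilon v_\pm^2+u_\pm=c_2 .
\end{equation}

\subsection{Loss Functions}
The residuals in $Loss_{GE}$ are exact derivatives:
\begin{align}
A&=\big(s^{nn}U^{nn}+\chi U^{nn}V^{nn}+DU^{nn}_z\big)',\label{A}\\
B&=\big(s^{nn}V^{nn}-\varepsilon (V^{nn})^2+U^{nn}+\varepsilon V^{nn}_z\big)'.\label{B}
\end{align}

\subsection{Theoretical Results}
The following theorem contains \cite[Theorem 3.8]{CHS}.

\begin{theorem}\label{speed}
There is $C>0$, depending only on $D,\chi,u_\pm,v_\pm$, such that for every $a>0$, all $U^{nn},V^{nn}\in C^2([-a,a])$ and every $s^{nn}\in\mathbb R$,
\[
\delta\le d/2\quad\text{implies}\quad |s^{nn}-s|\le C\delta .
\]
In particular, for every $\kappa>0$ and every $a>0$,
\[
Loss_{Total}<\eta(a):=\frac{\min\{d/2,\ \kappa/C\}^2}{1+2a}
\quad\text{implies}\quad |s^{nn}-s|<\kappa .
\]
\end{theorem}

\begin{proof}
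Put $y^*=(u_-,u_+,v_-,v_+,0,0,0)$ and
\[
y=\Big(U^{nn}(-a),\,U^{nn}(a),\,V^{nn}(-a),\,V^{nn}(a),\,U^{nn}_z(-a),\,U^{nn}_z(a),\,\int_{-a}^aA\Big).
\]
Since $(\int_{-a}^a A)^2\le2a\int_{-a}^a A^2$, we have $|y-y^*|\le\delta$. The rational function
\[
R(\xi)=\frac{\xi_7-\chi(\xi_2\xi_4-\xi_1\xi_3)-D(\xi_6-\xi_5)}{\xi_2-\xi_1}
\]
has no pole on the closed ball $|\xi-y^*|\le d/2$, where $\xi_1-\xi_2\ge d-d/\sqrt2$. Let $C$ be its Lipschitz constant on this ball. Integrating \eqref{A} over $[-a,a]$ gives $s^{nn}=R(y)$, and the first condition in \eqref{RH} gives $s=R(y^*)$. Hence $|s^{nn}-s|\le C\delta$.
\end{proof}

\begin{remark}
The proof uses only $u_-\ne u_+$ and the first condition in \eqref{RH}, so it also covers $\varepsilon=0$. The hypothesis in \cite{CHS} that $U(a)\ne U(-a)$ or $V(a)\ne V(-a)$ is automatic for a strictly monotone wave. If one wishes to allow $u_-=u_+$ and $v_-\ne v_+$, the same proof applies with \eqref{B} in place of \eqref{A}.
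\end{remark}

We turn to the companion bound. As in \cite{CHS}, it is a Gronwall estimate, which we obtain here from the equations for the error. Eliminating $c_1,c_2$ from \eqref{RH} gives
\begin{equation}\label{RH2}
s+\chi v_\pm=\chi u_\mp/k,\qquad s=k+\varepsilon(v_-+v_+).
\end{equation}
In particular $s>0$ and $s+\chi V\ge0$. Set
\[
p=U^{nn}-U,\qquad q=V^{nn}-V,\qquad E=\sqrt{p^2+q^2}.
\]

\begin{theorem}\label{profile}
Let $(U^{nn},V^{nn})$ be a $C^2$ pair with values in $\mathcal B$, and let
\[
K\ge K_0:=\frac1{2\varepsilon}+\frac{\chi(2u_--u_+)}{2D}+\ell+\frac{\chi\ell}{D}.
\]
Then, for $x\in[-a,a]$,
\[
E(x)\le\Big(E(-a)+\frac{\rho}{K}\Big)e^{K(x+a)}-\frac{\rho}{K},
\qquad \rho=\sqrt{\epsilon_1^2+\epsilon_2^2},
\]
where, with $p,q,p',q'$ evaluated at $-a$,
\begin{align*}
\epsilon_1={}&|p'|+\frac{s+\chi v_-}{D}|p|+\frac{\chi(2u_--u_+)}{D}|q|
+\frac{3u_--u_+}{D}|s^{nn}-s|+\frac1D\int_{-a}^x|A|,\\
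\epsilon_2={}&|q'|+\Big(\frac s\varepsilon+v_+-3v_-\Big)|q|+\frac{|p|}\varepsilon
+\frac{v_+-3v_-}{\varepsilon}|s^{nn}-s|+\frac1\varepsilon\int_{-a}^x|B| .
\end{align*}
\end{theorem}

\begin{proof}
Define $r_1,r_2$ by
\begin{equation}\label{r}
\begin{aligned}
Dr_1&=sU^{nn}+\chi U^{nn}V^{nn}+DU^{nn}_z-c_1,\\
\varepsilon r_2&=sV^{nn}-\varepsilon(V^{nn})^2+U^{nn}+\varepsilon V^{nn}_z-c_2 .
\end{aligned}
\end{equation}
The right sides vanish for the exact wave, so
\begin{equation}\label{err}
p'=-\frac{(s+\chi V)p+\chi U^{nn}q}{D}+r_1,\qquad
q'=-\frac{p+sq}{\varepsilon}+(V+V^{nn})q+r_2 .
\end{equation}
By \eqref{A} and \eqref{B},
\begin{equation}\label{rprime}
Dr_1'=A-(s^{nn}-s)U^{nn}_z,\qquad \varepsilon r_2'=B-(s^{nn}-s)V^{nn}_z .
\end{equation}
The box gives $|U^{nn}|\le2u_--u_+$, $|V+V^{nn}|\le v_+-3v_-$ and $V+V^{nn}\le\ell$. It also bounds the oscillations of $U^{nn}$ and $V^{nn}$ by $3d\le3u_--u_+$ and $3\ell\le v_+-3v_-$.

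Put $\gamma=\chi\ell/D$. Reading off $r_i(-a)$ from \eqref{err} and integrating \eqref{rprime}, we get $|r_1|\le\epsilon_1+\gamma E(-a)$ and $|r_2|\le\epsilon_2$ on $[-a,x]$. Insert \eqref{err} into $EE'=pp'+qq'$, discard the nonpositive terms $-(s+\chi V)p^2/D$ and $-sq^2/\varepsilon$, and use $|pq|\le E^2/2$. The Lipschitz function $E$ then satisfies
\[
E'\le(K-\gamma)E+\rho+\gamma E(-a)\quad\text{a.e. on }[-a,x].
\]
The function $Z(z)=(E(-a)+\rho/K)e^{K(z+a)}-\rho/K$ satisfies $Z'=KZ+\rho$ and $Z\ge Z(-a)=E(-a)$ there. Thus $e^{-(K-\gamma)z}(E-Z)$ is nonincreasing and vanishes at $-a$, which gives $E(x)\le Z(x)$.
\end{proof}

\begin{remark}\label{Kremark}
The quantities $\epsilon_1,\epsilon_2$ are those of \cite[Theorem 3.11]{CHS}. The constant $K$ printed there is at least $1/\varepsilon$, so it is admissible in Theorem \ref{profile} once
\begin{equation}\label{small0}
\varepsilon\big[\chi(2u_--u_+)/D+2(1+\chi/D)\ell\big]\le1 .
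\end{equation}
We thus recover the printed inequality under the standing assumption of \cite{CHS} that $\varepsilon$ is small. Theorem \ref{profile} itself needs no smallness.
\end{remark}

\section{Applications to Growing Intervals}\label{sec4}
The bound of Theorem \ref{profile} contains a factor as large as $e^{2Ka}$, so it does not by itself give convergence of the profile as $a\to\infty$. We prove that convergence here. Normalize the wave by $U(0)=m$, write $X=(U,V)$ and $X_\pm=(u_\pm,v_\pm)$, and assume that $\varepsilon$ is small in the sense that
\begin{equation}\label{small}
\varepsilon(1+\chi/D)\ell<s,\qquad 4\varepsilon m<k^2 .
\end{equation}
Both \eqref{small0} and \eqref{small} hold in the experiment of \cite{CHS} with $\varepsilon>0$, where $(\varepsilon,D,\chi)=(0.1,2,0.9)$, $X_-=(1,-1)$ and $X_+=(0,0)$. The wave solves
\begin{equation}\label{planar}
DU'=G_1(X),\qquad \varepsilon V'=G_2(X),
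\end{equation}
where $G_1(u,v)=c_1-su-\chi uv$ and $G_2(u,v)=c_2-u-sv+\varepsilon v^2$.

\subsection{Loss Functions}
We use Li's approximation theorem \cite[Theorem 2.1]{Li}: if $\sigma\in C^2(\mathbb R)$ is not a polynomial, then every function that is $C^2$ near $[-a,a]$ is a limit in $C^2([-a,a])$ of sums $\sum_i\alpha_i\sigma(w_iz+b_i)$.

\begin{proposition}\label{sharp}
As $a\to\infty$, the following hold for networks of the form \eqref{net}, whose width may depend on $a$.
\begin{enumerate}
\item[(i)] There are networks with $s^{nn}=s$ and $\delta\to0$.
\item[(ii)] For any fixed value of $s^{nn}$, there are networks with $Loss_{Total}=O(1/a)$ that converge locally uniformly to a constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Applying Li's theorem after inverting the outer maps in \eqref{net}, we see that every smooth pair with values in the interior of $\mathcal B$ is a $C^2([-a,a])$ limit of networks. The loss is continuous in this norm, so it suffices to exhibit smooth pairs.

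For (i), take the exact wave. By \eqref{RH2}, the Jacobian of \eqref{planar} at $X_\pm$ has negative trace and determinant $\pm\chi\ell(k^2-\varepsilon u_\mp)/(kD\varepsilon)$, which is nonzero by \eqref{small}. Both equilibria are therefore hyperbolic. An orbit that converges to a hyperbolic equilibrium does so exponentially, by the stable manifold theorem. Hence $X(\pm a)-X_\pm$ and $X'(\pm a)$ decay exponentially, and so does the loss.

For (ii), take the affine pair with values $X_\pm$ at $\pm a$. Its first derivatives, and hence $A$ and $B$, are $O(1/a)$, while $Loss_{Limit}=Loss_{Trans}=0$.
\end{proof}

\begin{remark}
By (i), the threshold of Theorem \ref{speed} can be met for all large $a$. By (ii) with $s^{nn}=s+\kappa$, every valid threshold is $O(1/a)$. Part (ii) also shows that $Loss_{Total}\to0$ on growing intervals implies convergence of neither the speed nor the profile.
\end{remark}

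\subsection{Theoretical Results}

\begin{theorem}\label{conv}
Assume \eqref{small}. Let $X_n=(U_n,V_n)$ be $C^2$ pairs on $[-a_n,a_n]$ with values in $\mathcal B$, and let $s_n$ be their speeds. If the corresponding quantities $\delta_n$ tend to zero, then
\[
s_n\to s\qquad\text{and}\qquad\sup_{[-a_n,a_n]}|X_n-X|\to0 .
\]
\end{theorem}

\begin{proof}
Theorem \ref{speed} gives $s_n\to s$. By \eqref{RH} and \eqref{r}, $r_i(-a_n)\to0$, and then $r_i\to0$ uniformly by \eqref{rprime}. So $X_n$ solves \eqref{planar} up to a uniform error $o(1)$. Call $P$ a \emph{cluster point} if $X_n(z_n)\to P$ along a subsequence for some $z_n\in[-a_n,a_n]$. Let $\Gamma=X(\mathbb R)\cup\{X_-,X_+\}$ and
\[
Q_\pm=\{(u,v)\in\mathcal B:\ \pm(u-u_\pm)\le0\le\pm(v-v_\pm)\}\setminus\{X_\pm\}.
\]

\emph{Step 1: cluster points lie in $\Gamma\cup Q_-\cup Q_+$.}
Let $(p,q)$ be the difference between $X_n$ and any translate of the wave, again written $(U,V)$. From \eqref{err} and $Vp+U_nq=V_np+Uq$,
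\[
(pq)'=-\beta pq-\frac{\chi U}{D}q^2-\frac{p^2}{\varepsilon}+o(1),
\qquad \beta=\frac{s+\chi V_n}{D}+\frac s\varepsilon-V-V_n .
\]
Here $\beta\ge s/\varepsilon-(1+\chi/D)\ell>0$. At $-a_n$ we have $pq=(u_--U)(v_--V)+o(1)\le o(1)$. At a positive maximum elsewhere we have $(pq)'\ge0$, so again $pq\le o(1)$. These bounds are uniform over translates. Hence every cluster point $P=(u,v)$ satisfies
\[
(u-\tilde u)(v-\tilde v)\le0\qquad\text{for all }(\tilde u,\tilde v)\in\Gamma .
\]
If $u-v=\tilde u-\tilde v$ for some point of $\Gamma$, the two factors are equal, so they vanish and $P\in\Gamma$. Otherwise $u-v>u_--v_-$ or $u-v<u_+-v_+$. Testing with $X_-$ or $X_+$, respectively, gives $P\in Q_-$ or $P\in Q_+$.

\emph{Step 2: cluster points lie in $\Gamma$.}
Let $\bar v=(v_-+v_+)/2$ and $\mu=\chi m/k=s+\chi\bar v$. Put
\[
w(u,v)=Du-\mu\varepsilon v,\qquad w_\pm=w(X_\pm),\qquad H=G_1-\mu G_2 .
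\]
Then $w(X_n)'=H(X_n)+o(1)$. Along the wave, $H(X)=w(X)'<0$, and $w$ decreases from $w_-$ to $w_+$. Also $w>w_-$ on $Q_-$ and $w<w_+$ on $Q_+$. By \eqref{RH} and \eqref{RH2},
\[
H(u,v)=\chi(\bar v-v)(u-u_\pm)+\big[\chi(m-u_\pm)+\mu\varepsilon(v_\mp-v)\big](v-v_\pm).
\]
On $\mathcal B$ the bracket has the sign of $m-u_\pm$, since $2\mu\varepsilon\ell<\chi d/2$ by \eqref{small}. Therefore $H>0$ on $Q_\pm$.

Fix a level $\theta\notin\{w_-,w_+\}$. By Step 1 and compactness, for large $n$ and at every point where $w(X_n)=\theta$,
\begin{equation}\label{cross}
w(X_n)'<0\ \text{ if }\theta\in(w_+,w_-),\qquad
w(X_n)'>0\ \text{ if }\theta\notin[w_+,w_-].
\end{equation}
Since $w(X_n(\pm a_n))\to w_\pm$, a cluster point in $Q_-$ or $Q_+$ would force a downward crossing of a fixed level outside $[w_+,w_-]$. This contradicts \eqref{cross}.

\emph{Step 3: conclusion.}
The only point of $\Gamma$ with $u=m$ is $X(0)$, so $X_n(0)\to X(0)$. Gronwall's inequality for \eqref{planar}, started at $0$, gives $X_n(z_n)-X(z_n)\to0$ whenever $z_n$ is bounded.

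Suppose that $z_n\to\infty$ and $X_n(z_n)\to P\in\Gamma$ along a subsequence. Given $\theta\in(w_+,w_-)$, choose $T>0$ with $w(X(T))<\theta$. Then $w(X_n(T))<\theta$ for large $n$, and \eqref{cross} gives $w(P)\le\theta$. Hence $P=X_+=\lim X(z_n)$. If instead $z_n\to-\infty$, choose $T$ with $w(X(-T))>\theta$. Then \eqref{cross} gives $w(P)\ge\theta$, so $P=X_-$. Thus $X_n(z_n)-X(z_n)\to0$ for every choice of $z_n\in[-a_n,a_n]$, as claimed.
\end{proof}

\section{Conclusion and future work}\label{sec5}
For the Keller--Segel model, the learned speed is accurate because the Rankine--Hugoniot quotient depends continuously on data that the loss controls. The relevant quantity is $(1+2a)Loss_{Total}$, and the growth of this factor in $a$ cannot be reduced.

Theorem \ref{conv} gives no rate, and it is natural to ask whether the profile error is $O(\delta)$ uniformly in $a$. Like the theorems of \cite{CHS}, our results do not address quadrature error or the success of the optimizer. Finally, the Allen--Cahn and Lotka--Volterra systems studied in \cite{CHS} contain reaction terms, so their speeds are not given by the end states through a conservation law and require a different argument.

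\end{document}
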